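# Results on consistency and dynamic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linial, Mansour and Rivest asked whether every pac-learning algorithm that uses dynamic sampling can be made *consistent*, so that its output agrees with all the examples it has drawn. We show that the answer is no, under the usual requirement that the output belong to the concept class. Closed halfspaces in the Hilbert space $\ell^2$ are pac-learnable by an algorithm that always terminates. Yet no algorithm with convex outputs pac-learns them to accuracy $\epsilon<1/3$ while misclassifying at most $g(m)$ of its $m$ examples, for any fixed $g(m)=o(m)$. The labels are noiseless and computation is unrestricted. In contrast, under a standard measurability condition, an algorithm with at most $k$ sampling stages can be made consistent without adding a stage. Finally, we construct a polynomially pac-learnable class of representations that has no consistent polynomial learner unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. For learners with advice, this assumption cannot be weakened.

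## 1 Introduction

### 1.1 Consistent Learning in the Distribution-Free Model

Let $\mathcal C$ be a class of subsets of an instance space $X$. A learning algorithm receives parameters $\epsilon,\delta\in(0,1)$ and may toss coins. It can request examples, which are independent draws from an unknown distribution $P$, labeled by an unknown target $T\in\mathcal C$. The *error* of a set $C$ is $P(C\oplus T)$.

The algorithm *pac-learns* $\mathcal C$ if, for all $T$ and $P$, it halts with probability one and its output has error at most $\epsilon$ with probability at least $1-\delta$. It *always terminates* if it halts on every infinite sequence of examples labeled by a member of $\mathcal C$.

Examples are drawn in batches, called *stages*. With *static sampling* there is one stage, whose size depends only on $\epsilon$ and $\delta$. With *dynamic sampling* [14], the examples seen so far determine whether there is another stage and how large it is.

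An algorithm is *consistent* if its output always agrees with every example it has drawn. Unless we say otherwise, outputs must belong to $\mathcal C$; such learning is called *proper*. Some restriction on outputs is needed, since an arbitrary set can simply be corrected on the sample.

In Sections 2 and 3 we place no computational restriction on algorithms. We require only that their decisions, and the relation "$x$ belongs to the output", be universally measurable.

### 1.2 Previous Results about Consistency

With static sampling, consistency does not affect what can be learned. The learnable classes are those of finite VC dimension, and for these any concept consistent with a large enough sample will do [4, 20]. Countable unions of such classes also have consistent learners, which use dynamic sampling [14]; see also [2].

Dynamic sampling can learn other classes as well. Linial, Mansour and Rivest [14, Section 2.2] note that Haussler et al. [11] give a general way to make static learners consistent, and they ask whether there is one for dynamic learners. There is one if the class is closed under finite lists of exceptions, the setting studied by Board and Pitt [5]. We know of no earlier answer in general.

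Several later results show limitations of fitting the sample. Bousquet et al. [6] and Hanneke and Xu [10] give classes on which consistent rules converge more slowly than the best learner, or on which a badly chosen consistent rule does not converge. Empirical minimization can fail on learnable problems of stochastic convex optimization [18]. Exact fitting has a price in noisy linear regression [15], and particular interpolating rules can have inferior adversarial risk even without noise [9]. To answer the question of [14], we need noiseless binary labels, a proper learner that succeeds, and the failure of *every* consistent learner under *every* stopping rule.

### 1.3 Our contributions

Our main example is the class of closed halfspaces in $\ell^2$, the class underlying kernel methods. It has a proper pac-learner that always terminates (Theorem 2.1). It has no consistent one, even if arbitrary convex outputs and a prescribed number $o(m)$ of misclassified examples are allowed (Theorem 2.2). Moreover, each such rule has a separable distribution on which its error is asymptotically almost as bad as guessing (Theorem 2.3).

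These distributions put mass on the boundary of the target. With a positive margin the obstruction becomes quantitative: the extra sample size needed for consistency is unbounded (Corollary 2.1).

Next we show that any such example must need an unbounded number of stages. For measurably indexed classes, the transformation for static sampling extends from one stage to $k$ stages (Theorem 3.1).

Finally, we consider time polynomial in the size of the target. Here concepts have finite descriptions, so any obstruction must be computational. We give one under the worst-case assumption $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ (Theorems 4.1 and 4.2).

## 2 Halfspaces in Hilbert space

Let $X=\ell^2$, with orthonormal basis $e_0,e_1,\ldots$. The class $\mathcal C_{HS}$ consists of the sets $\{x:f(x)\ge0\}$, where $f(x)=\langle w,x\rangle+b$. We allow $w=0$.

Let $\mathcal F$ be the countable family of such functions in which $b$ is rational, $w$ is finitely supported with rational coordinates, and $\|w\|\le1$. Fix an enumeration of $\mathcal F$. Its members are 1-Lipschitz, and every affine function with $\|w\|\le1$ is a pointwise limit of them.

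### 2.1 A learner that always terminates

Fix a dense sequence $z_1,z_2,\ldots$ in $X$. The first lemma adapts the two-stage method that [14, Theorem 2.6] uses for countable domains.

**Lemma 2.1** *Let $\sigma>0$ and $\alpha,\beta\in(0,1)$. Say that a sample covers $x$ if it contains a point within distance $\sigma$ of $x$ that has the same label as $x$. In two stages one can draw a sample which, with probability at least $1-\beta$, covers a set of probability at least $1-\alpha$.*

**Proof:** The *index* of $x$ is the least $i$ with $\|x-z_i\|<\sigma/2$. Its *type* is its index together with its label. A sample point covers all points of its own type.

Draw $\lceil\frac2\alpha\ln\frac2\beta\rceil$ examples, and let $I$ be their largest index. With probability at least $1-\beta/2$, the indices above $I$ have total probability at most $\alpha/2$.

Now draw $\lceil\frac{4I}\alpha\ln\frac{4I}\beta\rceil$ more examples. There are at most $2I$ types of index at most $I$. Each one of probability at least $\alpha/(4I)$ is missed with probability at most $\beta/(4I)$. The others have total probability at most $\alpha/2$. □

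Enumerate as $B_1,B_2,\ldots$ all open balls with a positive rational radius and a center in the dense sequence. Let $B_k$ have center $y_k$ and radius $r_k$.

**Algorithm "Halfspace-Learner":**

1. Draw a *pilot sample* of $\lceil\frac2\epsilon\ln\frac2\delta\rceil$ examples. Set $k=1$.
2. Put $\sigma_k=r_k2^{-k-2}$. Draw a fresh sample $S_k$ by Lemma 2.1, with parameters $\sigma_k$, $\epsilon2^{-k-1}$ and $\delta2^{-k-1}$.
3. Let $f_k$ be the first $f\in\mathcal F$ such that $f\ge-\sigma_k$ on the positive points of $S_k$, $f\le\sigma_k$ on its negative points, and $f(y_k)<-2r_k$. If there is such an $f$, *mark* $B_k$. Otherwise put $f_k=0$.
4. If every negative pilot example lies in a marked ball, output
$$\Big\{x:\ \frac12+\sum_{j\le k}\frac{f_j(x)}{r_j}\ge0\Big\}.\tag{1}$$
Otherwise repeat from step 2 with $k+1$ in place of $k$.

**Theorem 2.1** **Halfspace-Learner** *always terminates and pac-learns $\mathcal C_{HS}$.*

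**Proof:** Write $T=\{f^*\ge0\}$, with $f^*$ affine and 1-Lipschitz. Every $x\notin T$ lies in a ball $B_k$ with $3r_k<-f^*(x)$. For any such ball, $f^*$ satisfies the finitely many inequalities of step 3 strictly, whatever $S_k$ is. Hence a member of $\mathcal F$ satisfies them, and $B_k$ is marked if round $k$ is reached. Since the pilot sample is finite, the algorithm always terminates.

To bound the error, imagine steps 2 and 3 performed for all $k$, independently of the pilot sample. Let $G$ be the set of points covered in every round. With probability at least $1-\delta/2$ we have $P(G)\ge1-\epsilon/2$.

At positive points of $G$ we have $f_j\ge-2\sigma_j$ for all $j$, and at negative points of $G$ we have $f_j\le2\sigma_j$. Also
$$\sum_{j\le k}2\sigma_j/r_j<1/2 .$$
Thus (1) contains every positive point of $G$. On a marked ball $B_i$ we have $f_i/r_i<-1$. Thus (1) excludes every negative point of $G$ that lies in a ball marked by round $k$.

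Let $U_k$ be the set of negative points that lie in no ball marked by round $k$. Condition on $S_1,S_2,\ldots$. The sets $U_k$ decrease to the empty set. If some $U_k$ has probability greater than $\epsilon/2$, let $U_{k^*}$ be the last one that does. The pilot sample meets $U_{k^*}$ with probability at least $1-\delta/2$, and in that case the algorithm runs past round $k^*$.

So, with probability at least $1-\delta$, the error is at most $P(X\setminus G)+P(U_k)\le\epsilon$. □

### 2.2 The lower bound

Throughout this subsection, $g$ is a nonnegative function with $g(m)/m\to0$. Consistency is the case $g=0$.

**Theorem 2.2** *Let $\epsilon<1/3$ and $\theta>0$, and let $L$ be any dynamic sampling algorithm whose outputs are convex sets. There are a halfspace $T$ and a distribution $P$ on the unit ball for which the following event has probability at most $\theta$: $L$ halts after some number $m$ of examples, misclassifies at most $g(m)$ of them, and has error at most $\epsilon$.*

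*In particular, no consistent algorithm pac-learns $\mathcal C_{HS}$.*

The bound $g(m)=o(m)$ cannot be replaced by $\alpha m$ for any constant $\alpha>0$. Indeed, one can learn to accuracy $\min(\epsilon,\alpha/2)$ and then draw many more examples without changing the output.

The idea of the proof is as follows. The positive examples lie on a hidden hyperplane through the origin, and no finite sample determines that hyperplane. The negative examples approach the origin faster than the hyperplane can be estimated. A convex set that excludes the nearest of them must lose about half of the positive mass.

Let $\mu$ be the distribution of $\sum_{j\ge1}2^{-j}\xi_je_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$. For $w$ in the support of $\mu$, put
$$T_w=\{x:\langle e_0-w,x\rangle\ge0\}.$$
Let $Q_w$ be the distribution of $u+\langle w,u\rangle e_0$ with $u\sim\mu$. It is symmetric under $x\mapsto-x$. It is supported on the boundary of $T_w$, inside the unit ball. Every point $-te_0$ with $t>0$ is negative for $T_w$.

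Let $w,u,u_1,\ldots,u_m$ be independent with distribution $\mu$. Write
$$Z_m=\big(u,\ u_1,\ldots,u_m,\ \langle w,u_1\rangle,\ldots,\langle w,u_m\rangle\big)$$
and define
$$\rho_m(\eta)=\mathbf E\,\sup_a\ \Pr\big[\,a\le\langle w,u\rangle\le a+2\eta\ \big|\ Z_m\big].$$

**Lemma 2.2** *For each $m\ge0$, $\rho_m(\eta)\to0$ as $\eta\to0$.*

**Proof:** Coordinates $1,\ldots,m+1$ of the vectors $u_1,\ldots,u_m,u$ almost surely form an invertible matrix. Condition on these vectors and on the coordinates of $w$ beyond $m+1$. The vector
$$\big(\langle w,u_1\rangle,\ldots,\langle w,u_m\rangle,\langle w,u\rangle\big)$$
is then an invertible affine image of $(w_1,\ldots,w_{m+1})$, so it has a density. It therefore also has a density given only $u_1,\ldots,u_m,u$.

It follows that the conditional distribution function of $\langle w,u\rangle$ given $Z_m$ is almost surely continuous, and hence uniformly continuous. So the supremum tends to zero almost surely, and dominated convergence applies. □

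**Lemma 2.3** *Let $\kappa,\theta\in(0,1)$. There are numbers $1\ge\eta_0\ge\eta_1\ge\cdots$, all positive, an integer $m_0$, and a distribution $\nu$ on $(0,\eta_{m_0}]$ with the following properties.*

*Put $J_m=\{-te_0:0<t\le\eta_m\}$. Let $P_w$ draw from $Q_w$ with probability $1-\kappa$, and otherwise return $-te_0$ with $t\sim\nu$. Choose $w\sim\mu$, and then draw examples from $P_w$ labeled by $T_w$.*

*(a) Let $K_m$ be a convex set determined by the first $m$ examples and by coin tosses. With probability at least $1-\theta2^{-m-2}$,*
$$J_m\subseteq K_m\qquad\text{or}\qquad Q_w(K_m)\le\tfrac12+\theta2^{-m-1}.$$

*(b) $\displaystyle\sum_{m>m_0}\Pr[\text{at most }g(m)\text{ of the first }m\text{ examples lie in }J_m]\le\theta/2$.*

**Proof:** By Lemma 2.2, we can choose the $\eta_m$ so that $\rho_m(\eta_m)\le\theta^24^{-m-1}$. We first prove (a), for an arbitrary $\nu$.

Put $D_m=K_m\cap(-K_m)$ if $-\eta_me_0\notin K_m$, and put $D_m=\emptyset$ otherwise. Suppose that $x$ and $x+te_0$ both lie in $D_m$, with $t>0$. Then $K_m$ contains the midpoints
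$$\tfrac12\big(x+(-x)\big)=0\qquad\text{and}\qquad\tfrac12\big(x+(-x-te_0)\big)=-\tfrac t2e_0 .$$
Since $K_m$ omits $-\eta_me_0$, we have $t<2\eta_m$. Thus $D_m$ meets each line parallel to $e_0$ in an interval of length at most $2\eta_m$.

The $i$th example can be generated from $u_i$, $\langle w,u_i\rangle$, and auxiliary randomness independent of everything else. Include the coin tosses in this auxiliary randomness. Given it and $Z_m$, the set $\{y:u+ye_0\in D_m\}$ is a fixed interval of length at most $2\eta_m$. Hence
$$\mathbf E\,Q_w(D_m)=\Pr[u+\langle w,u\rangle e_0\in D_m]\le\rho_m(\eta_m).$$
By Markov's inequality, $Q_w(D_m)\le\theta2^{-m}$ with probability at least $1-\theta2^{-m-2}$.

Now suppose that $J_m\not\subseteq K_m$. If $K_m\cap(-K_m)$ is nonempty then $0\in K_m$, and convexity forces $-\eta_me_0\notin K_m$. So $K_m\cap(-K_m)=D_m$ whether or not this set is empty. By the symmetry of $Q_w$,
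$$2Q_w(K_m)=Q_w(K_m)+Q_w(-K_m)\le1+Q_w(D_m).$$
This proves (a).

For (b), put
$$a_m=\sup_{n\ge m}\frac{2g(n)+2\sqrt n}{\kappa n}\qquad(m\ge1).$$
This sequence is nonincreasing and tends to zero. Choose $m_0$ so that $a_{m_0}\le1$ and $\sum_{m>m_0}e^{-\sqrt m/4}\le\theta/2$. Let $R\ge m_0$ be a random integer with $\Pr[R\ge m]=a_m$ for all $m>m_0$. Let $\nu$ be the distribution of $\eta_R$.

For $m>m_0$, the number of the first $m$ examples that lie in $J_m$ is binomial, with mean at least $\kappa a_mm\ge2g(m)+2\sqrt m$. By the Chernoff bound, it is at most $g(m)$ with probability at most $e^{-\sqrt m/4}$. □

**Proof of Theorem 2.2:** Decrease $\theta$ if necessary so that $(1-\theta)/3>\epsilon$, and apply Lemma 2.3 with $\kappa=1/3$. Let $K_m$ be the output of $L$ if it halts after exactly $m$ examples, and the empty set otherwise.

With probability at least $1-\theta$, the conclusion of (a) holds for all $m\ge0$ and none of the events in (b) occurs. Suppose this happens and $L$ halts after $m$ examples. There are three cases.

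- If $J_m\not\subseteq K_m$, the error on positive points is at least $\frac23(\frac12-\frac\theta2)>\epsilon$.
- If $J_m\subseteq K_m$ and $m\le m_0$, then $K_m$ contains all of the negative mass. Its error is at least $1/3$.
- If $J_m\subseteq K_m$ and $m>m_0$, then $K_m$ misclassifies more than $g(m)$ examples.

So the event in the theorem has probability at most $\theta$ on average over $w$, and hence for some $w$. □

The same construction defeats rules that sample forever.

**Theorem 2.3** *Let $\kappa\in(0,1)$. Suppose that a rule maps each sample of size $m$ labeled by a halfspace to a convex set $K_m$ that misclassifies at most $g(m)$ of its points. Then there are a halfspace $T$ and a distribution $P$ on the unit ball such that, almost surely,*
$$\liminf_{m\to\infty}P(K_m\oplus T)\ge\frac{1-\kappa}2 .$$

**Proof:** Apply Lemma 2.3 with $\theta=1/2$. By (b) and the Borel–Cantelli lemma, almost surely $J_m\not\subseteq K_m$ for all large $m$. By (a) and the same lemma, almost surely $\limsup Q_w(K_m)\le1/2$. By Fubini's theorem, the pair $T_w,P_w$ has the stated property for $\mu$-almost every $w$. □

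### 2.3 Distributions with a positive margin

Say that $P$ has a *positive margin* if its support is at a positive distance from the boundary of $T$. Even for such distributions, the sample size of a consistent algorithm cannot be bounded in terms of that of an inconsistent one.

**Corollary 2.1** *Fix $\epsilon<1/3$ and $\delta,\theta\in(0,1)$. There is an $M_0$ such that, for every $M$ and every consistent algorithm $L$ with convex outputs, some halfspace and some distribution on the unit ball with a positive margin satisfy both of the following.*

1. **Halfspace-Learner** *draws at most $M_0$ examples with probability at least $1-\theta$.*
2. *The probability that $L$ halts within $M$ examples with error at most $\epsilon$ is at most $\theta$.*

**Proof:** Use the construction of Theorem 2.2 with $g=0$. Replace each negative point $-te_0$ by $-\max(t,\eta_M)e_0$. Replace the target by $\{f^*\ge0\}$, where
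$$f^*(x)=\tfrac12\big(\langle e_0-w,x\rangle+\eta_M/2\big).$$
The labels are unchanged, the margin is positive, and $f^*$ is 1-Lipschitz. For $m\le M$, the change does not affect which examples lie in $J_m$. So the proof of Theorem 2.2 gives the second assertion for some $w$.

We prove the first assertion for all $w$ and $M$. There is a $t_0>0$, independent of $w$ and $M$, such that with probability at least $1-\theta$ all negative pilot examples lie on the segment $\{-te_0:t_0\le t\le1\}$. At these examples $f^*\le-t_0/4$.

Cover the segment by finitely many balls $B_k$ of radius less than $t_0/12$. Each of them that contains a negative pilot example is marked when its round is reached. This bounds the number of rounds.

All the distributions are supported on the compact set $\{x:|x_j|\le2^{-j}\text{ for all }j\ge0\}$. Hence in each round the index $I$ of Lemma 2.1, and with it the number of examples, has a bound independent of $w$ and $M$. □

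## 3 The number of stages

The number of stages of **Halfspace-Learner** is finite on every run, but it has no fixed bound. We now show that this is unavoidable in any example like the one above.

Assume that $X$ is a standard Borel space, and that $\mathcal C$ is indexed by a standard Borel space with a Borel membership relation. Then the events below are universally measurable. By the Jankov–von Neumann theorem, so is some choice of a concept consistent with a given sample.

**Theorem 3.1** *Suppose that $\mathcal C$ is pac-learnable with at most $k$ stages, possibly with outputs outside $\mathcal C$. Then a consistent algorithm pac-learns $\mathcal C$ with at most $k$ stages and with outputs in $\mathcal C$.*

As in Pitt and Valiant [16], the proof runs the given learner on an empirical distribution.

**Proof:** Given $\epsilon$ and $\delta$, choose $c\in(0,1/2)$ with binary entropy at most $\epsilon/8$. Let $L$ be the given learner, run with accuracy parameter $c/4$ and confidence parameter $\delta/9$. On a sample that no concept fits, let it request no further examples.

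Fix the coins of $L$ and a sequence of instances. Let $N_j$ be the maximum, over *all labelings* of the sequence, of the number of examples that $L$ draws in its first $j$ stages. By induction, $N_j$ is finite and is determined by the coins and the first $N_{j-1}$ instances. Put $N=N_k$.

The new algorithm tosses the coins of $L$. In stage $j<k$ it brings its sample size up to $N_j$, after which it knows $N$. In stage $k$ it draws $A(N+1)^2$ fresh examples, where $A$ is a sufficiently large integer depending only on $\epsilon$ and $\delta$. It outputs a concept consistent with everything it has drawn.

Fix $P$, and let $m$ be the least integer with $\Pr[N\le m]\ge\delta/2$. Then $\Pr[N<m]<\delta/2$. So it suffices to prove the following for each fixed $n\ge A(m+1)^2$: with probability at least $1-\delta/2$, all concepts consistent with $n$ fresh examples have error at most $\epsilon$.

Put $M=2n$, and draw $\mathbf x=(x_1,\ldots,x_M)$ from $P^M$. Let $p(\mathbf x)$ be the probability that $N\le m$ when instances are drawn from the empirical distribution of $\mathbf x$.

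The event $N\le m$ depends only on the coins and the first $m$ instances. Since $m$ random indices are distinct with probability at least $1-m^2/M$, we have $\mathbf Ep\ge\delta/2-m^2/M$. Changing one $x_i$ changes $p$ by at most $m/M$, so the Efron–Stein inequality gives $\operatorname{Var}p\le m^2/M\le1/A$. For large $A$, Chebyshev's inequality gives
$$\Pr[p(\mathbf x)\ge\delta/4]\ge1-\delta/8.\tag{2}$$

We claim that if $p(\mathbf x)\ge\delta/4$, then $\mathcal C$ shatters no set of $d>cM$ points of $\mathbf x$. Suppose it does. Choose the target uniformly from $2^d$ concepts that shatter this set, and run $L$ on the empirical distribution.

Condition on coins and instances with $N\le m$. Then $L$ has at most $2^m$ possible outputs. An output with error at most $c/4$ disagrees with the target on fewer than $d/4$ of the shattered points. By Hoeffding's inequality, a fixed output does so for at most a fraction $e^{-d/8}$ of the targets. For large $A$ we have $2^me^{-d/8}\le1/2$. So $L$ fails with probability at least $\delta/8>\delta/9$ on some target. This contradiction proves the claim.

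Let $\Delta$ be the number of labelings of $\mathbf x$ by $\mathcal C$. By (2), the claim and Sauer's lemma, with probability at least $1-\delta/8$,
$$\Delta\le\sum_{i\le cM}\binom Mi\le2^{\epsilon n/4}.$$
For $\epsilon n\ge8$, the double sampling argument [4, 20] shows that a concept with error above $\epsilon$ fits $n$ examples with probability at most $2\,\mathbf E\min(1,\Delta2^{-\epsilon n/2})$. This is at most $2(\delta/8+2^{-\epsilon n/4})$, which is at most $\delta/2$ for large $A$. □

**Corollary 3.1** *For no $k$ is $\mathcal C_{HS}$ pac-learnable with $k$ stages, even with arbitrary outputs.* □

## 4 Consistency in polynomial time

In this section concepts are given by binary descriptions. Validity of a description, and membership of an instance in the concept it describes, must be decidable in polynomial time. A learner must output a valid description.

A learner is *polynomial* if its running time is polynomial in $1/\epsilon$, $1/\delta$, a bound $s$ on the description length of the target, and a bound $\ell$ on the length of instances. Our learner does not need to know $s$ or $\ell$. Our lower bound also applies to *learners with advice*. These are told $s$ and $\ell$, and receive a polynomially long advice string that depends only on the four parameters.

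The construction draws on two earlier ideas. Decatur, Goldreich and Ron [8] use codes to reveal a secret only after many examples. Bun and Zhandry [7] use descriptions that must contain a witness which is hard to find. The new difficulty here is that the learner chooses its own sample size and may output a long description.

### 4.1 Definition of the class

Fix an integer $c\ge4$. Let $\phi$ be a CNF formula with $n\ge1$ variables, let $k\ge1$, and put $q=2^{ck}$. The *plane* $\Pi(\phi,k)$ consists of the instances $(\phi,1^k,x,y)$ with $x,y\in\mathbb F_q$. The first $k$ bits of $x$ divide it into $2^k$ equal *strips*. For $v\in\{0,1\}^n$, put $p_v(x)=\sum_iv_ix^{i-1}$.

**Definition 4.1** *A cell of $\Pi(\phi,k)$ is a set of one of three kinds.*

1. *A **key cell** is the plane minus the graph of $p_v$, where $v$ satisfies $\phi$. Its description contains $v$.*
2. *A **strip cell** is the plane minus one whole strip and an explicit list of points.*
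3. *A **list cell** is an explicit list of at most $(1-\frac1{2n})q^2$ points of the plane.*

*A concept of $\mathcal C_c$ is a finite union of cells from distinct planes. Its description gives $\phi$, $1^k$, the kind and the defining data of each cell.*

### 4.2 Learning the class

**Lemma 4.1** *Given $\eta\in(0,1)$ and a sample labeled by a concept with a description of length $s$, one can find in polynomial time a description of length $O(s^2\eta^{-2c})$ that misclassifies at most a fraction $\eta$ of the sample. The value of $s$ is not needed.*

**Proof:** Treat separately each plane that contains a positive example. The target has a cell in every such plane. Let $S^+$ and $S^-$ be the sets of positive and negative sample points in the plane. Form the following candidates.

(i) The list cell $S^+$, if it is valid.

(ii) The strip cell that removes a given strip and the rest of $S^-$. Form this for each strip that meets the sample, and for one strip that does not, if there is one.

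(iii) If $|S^-|\ge n$, the key cell obtained by interpolating a polynomial of degree less than $n$ through $n$ points of $S^-$, provided this yields a valid key cell.

(iv) If $|S^+|>(1-\frac1{2n})q^2$, all key cells that contain $S^+$.

The candidates in (iv) are found by Sudan's method [19]. The complement of $S^+$ in the plane has fewer than $q^2/(2n)$ points. The number of monomials $x^iy^j$ with $i+nj<q$ is
$$\sum_{j\ge0}\max(q-nj,0)\ge\frac{q^2}{2n}.$$
So some nonzero linear combination $F$ of these monomials vanishes on the complement of $S^+$.

If the graph of $p_v$ avoids $S^+$, then $F(x,p_v(x))$ has $q$ roots and degree less than $q$. Hence $y-p_v(x)$ divides $F$. All such factors can be found deterministically in time polynomial in $q$ and $n$ [17]. Since $q^2<2|S^+|$, this is polynomial in the length of the sample.

Choose a shortest candidate that misclassifies at most a fraction $\eta$ of the examples in the plane. It remains to show that there is a short one. Let $s'$ be the description length of the target's cell.

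If that cell is a list cell or a strip cell, then (i) or (ii) supplies a consistent candidate of length $O(s')$. If it is a key cell, there are three cases.

- If $|S^-|\ge n$, then (iii) recovers it.
- If $|S^-|<n$ and $2^k\ge1/\eta$, some strip in (ii) holds at most a fraction $\eta$ of the examples. That candidate has length $O(s'^2)$.
- If $2^k<1/\eta$, then $q^2<\eta^{-2c}$. Either (i) is valid and has length $O(s'\eta^{-2c})$, or (iv) recovers the target's cell.

Summing over the planes gives the bound. □

**Theorem 4.1** *The class $\mathcal C_c$ has a deterministic polynomial pac-learner that always terminates and is not told $s$.*

**Proof:** In stage $i\ge1$, bring the sample size up to $m=2^i$, and compute a description $h$ by Lemma 4.1 with $\eta=\epsilon/2$. Output $h$ if
$$m\epsilon^2/2\ge2|h|+i+\ln(2/\delta).\tag{3}$$
By the lemma, this happens on every run within a polynomial number of examples.

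Fix a pair $(h,i)$ that satisfies (3), where $h$ has error above $\epsilon$. By Hoeffding's inequality, $h$ misclassifies at most $\epsilon m/2$ of the first $m$ examples with probability at most
$$e^{-m\epsilon^2/2}\le\tfrac\delta2\,4^{-|h|}2^{-i}.$$
These bounds sum to at most $\delta$. □

### 4.3 The hardness of consistency

**Theorem 4.2** *Suppose that $\mathcal C_c$ has a polynomial pac-learner, possibly with advice, whose output misclassifies at most $m^{1-3/c}$ of the $m$ examples it draws. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

We present planes of several sizes at once. Whenever the learner stops, some plane is too large for its key to have affected the sample, and too small for a strip cell to be acceptable.

**Proof:** Let $L$ be the learner. Let $r$ be a constant chosen below, and let $\lambda$ be a power of two that is sufficiently large in terms of $r$. For $1\le j\le r$, put
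$$b_j=\lambda^{2^{j-1}},\qquad q_j=b_j^{\,c},\qquad t_j=q_j/\lambda .$$

Take satisfiable formulas $\phi_1,\ldots,\phi_r$ of length at most $\lambda$. Let $v_j$ be the lexicographically first satisfying assignment of $\phi_j$, and put $\Pi_j=\Pi(\phi_j,\log_2b_j)$. The target is the union of the key cells given by the $v_j$. The distribution picks a uniform $j$ and then a uniform point of $\Pi_j$.

Run $L$ with $\epsilon=1/(4r\lambda)$, $\delta=1/4$ and $s=\ell=\lambda^2$. Since $1/\epsilon\le\lambda^2$, its running time is at most $\lambda^a$ for a constant $a$ that does not depend on $r$. Choose $r$ so that $t_r\ge\lambda^a$. If $L$ draws $m$ examples, let $j(m)$ be the least $j$ with $m\le t_j$.

*Step 1: with probability at least $1/2$, the output has a key cell in $\Pi_{j(m)}$.*

The positive points of any strip of $\Pi_j$ have probability at least $1/(2rb_j)$. Let $j\ge2$ and $t_{j-1}<m\le t_j$. Then
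$$m>b_j^{c/2}/\lambda\ge b_j^{(c-1)/2}.$$
So the expected number of positive examples in a given strip, among the first $m$, is at least
$$\frac{m^{1-2/(c-1)}}{2r}\ge2m^{1-3/c}.$$
Here we used $c\ge4$, $m\ge\lambda$, and that $\lambda$ is large. By the Chernoff bound, the actual number exceeds $m^{1-3/c}$ except with probability $\exp(-\lambda^{1/4}/4)$. There are polynomially many choices of $j$, $m$ and the strip. So, with probability at least $1/2$, all these counts exceed $m^{1-3/c}$ and the output has error at most $\epsilon$.

Suppose this happens, and let $j=j(m)$. If the output has a list cell or no cell in $\Pi_j$, its error is at least
$$\frac1r\Big(\frac1{2\lambda}-\frac1{q_j}\Big)>\epsilon .$$
If it has a strip cell there and $j=1$, its error is at least $1/(2r\lambda)>\epsilon$. If it has a strip cell there and $j\ge2$, it misclassifies too many examples. So it has a key cell.

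*Step 2: some formula can be solved from the assignments of the others.*

Let $A_j$ be the following algorithm. Its input is all the formulas, together with the assignments $v_i$ for $i\ne j$. It simulates $L$, labeling every point of $\Pi_j$ positive. It gives up if $L$ asks for more than $t_j$ examples or exceeds its time bound. It succeeds if the output has a key cell in $\Pi_j$, from which it reads a satisfying assignment of $\phi_j$.

Couple this simulation with a true run. They receive the same first $t_j$ examples unless one of these lies on the graph of $p_{v_j}$ in $\Pi_j$. That has probability at most $t_j/q_j=1/\lambda$. By Step 1,
$$\sum_{j=1}^r\Pr[A_j\text{ succeeds}]\ge\frac12-\frac r\lambda\ge\frac14 .$$
So for every tuple of satisfiable formulas, some $A_j$ succeeds with probability at least $1/(4r)$.

*Step 3: constructing the advice.*

We use a counting argument of the kind found in [12, 13]. Let $U$ be any nonempty set of satisfiable formulas of length at most $\lambda$. Some single index $j$ works in Step 2 for at least a fraction $1/r$ of the tuples in $U^r$. By averaging, the other $r-1$ formulas can be fixed so that $j$ works for at least $|U|/r$ choices of $\phi_j\in U$. Record $j$, these $r-1$ formulas and their assignments. Remove those choices of $\phi_j$ from $U$, and repeat.

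Starting from all satisfiable formulas of length at most $\lambda$, this process ends after $O(r\lambda)$ records. Give the records, and the advice of $L$, as advice. On input $\phi$, run the algorithm of each record $O(r)$ times, and accept if a satisfying assignment is found. This decides satisfiability with one-sided error. The randomness can be absorbed into the advice [1]. □

**Corollary 4.1** *Every polynomially pac-learnable class of descriptions has a consistent polynomial pac-learner with advice if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

**Proof:** One direction follows from Theorems 4.1 and 4.2. For the other, finding a consistent description of length at most $s$ is an NP search problem. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, it has circuits of polynomial size. Solving it on $\lceil\frac1\epsilon(s+1+\ln\frac1\delta)\rceil$ examples pac-learns the class, by a union bound over descriptions [3]. □

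## 5 Conclusions

For proper learners, consistency is a real restriction under dynamic sampling. For measurably indexed classes, it can be imposed on any learner with a fixed number of stages. It cannot be imposed on every learner that always terminates, and halfspaces in Hilbert space are a counterexample. If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, it also cannot always be imposed in polynomial time.

Three questions remain. We do not have a characterization of the classes that have a consistent dynamic learner. We do not know whether $\mathrm{RP}\ne\mathrm{NP}$ suffices to rule out consistent polynomial learners without advice. Finally, the class of Section 4 is artificial, and it would be interesting to find a natural class with the same behavior.
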